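\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\dg}{\dagger}
\newcommand{\T}{{\sf T}}
\newcommand{\Lt}{\mathcal L_2}
\newcommand{\Hi}{\mathcal H_\infty}

\begin{document}

\title{A Short Proof of Robustness for Reinforcement Learning Control with a Compressed State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the robustness theorem of Sadamoto, Chakrabortty and Imura for linear quadratic regulators learned from a compressed state. The theorem concerns a stable linear plant whose projected model is also stable. Under a small-gain condition on the compression error, the learned gain stabilizes the plant, and the square root of its cost exceeds that on the projected model by at most a multiple of the error. The original proof builds an augmented error system and analyzes its interconnection with the projected model. We use instead a single equation for the discarded part of the state. It yields both conclusions, with a two-sided bound and a constant no larger than the original one. We also derive the optimality theorem for lossless compression under its rank condition on the data. Two misprints in the small-gain condition are corrected, and an example shows that the correction of a sign is necessary.
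\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, dimensionality reduction, small-gain condition.
\end{IEEEkeywords}

\section{Introduction}

Policy iteration for the linear quadratic regulator (LQR) goes back to Kleinman \cite{kleinman}. Jiang and Jiang \cite{jiang} showed how to run it on one batch of measurements without a model of the plant. The number of unknowns in each step is quadratic in the state dimension, which is a serious obstacle for large networks. Low-dimensional structure has therefore been exploited in several forms, including time-scale separation \cite{mukherjee} and confinement of the trajectories to a subspace \cite{werner}.

Sadamoto, Chakrabortty and Imura \cite{sci} run the iteration on a compressed state $Px$. For a stable plant and sufficiently rich data, they show that lossless compression leads to an optimal controller \cite[Theorem 2]{sci}. Their main analytical result \cite[Theorem 3]{sci} allows a compression error $\epsilon$. If the projected model is stable and $\epsilon$ satisfies a small-gain condition, then the learned gain is stabilizing and $J^{1/2}\le\hat J^{1/2}+\gamma\epsilon$, where $J$ and $\hat J$ are its costs on the plant and on the projected model. Their proof, the only one we know of, first realizes the plant as the projected model in parallel with an augmented error system. It applies the small-gain theorem to one interconnection to obtain stability, and forms a second, larger interconnection to bound the cost.

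In this paper we dispense with the error system and both interconnections. We close the loop first, and treat the residual $r=x-P^\dg Px$ as the only unknown. It satisfies
\[
 r=r_0+G\hat u-GHr,
\]
where $\hat u$ is the input of the projected closed loop. The definition of $\epsilon$ bounds both $r_0+G\hat u$ and $G$, while $H$ is, up to sign, the transfer matrix in the small-gain condition. Stability and the cost bound then follow from the triangle inequality. No result of \cite{sci} is used.

The ingredients are classical. Studying a reduced-order controller through the residual states is the viewpoint of spillover analysis \cite{balas}, and it is combined with a small-gain argument in \cite{grune}. The choice between an error system and a feedback loop of retained and discarded states is discussed in \cite[Remark 1]{kohler}, which credits the latter form to earlier work. The splitting of $PA$ that we use appears in \cite{xue}, and the truncation argument is that of Zames \cite{zames}. Our contribution is the observation that the hypothesis and both conclusions of \cite[Theorem 3]{sci} can be read from the one equation above.

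Section \ref{sec:setup} describes the setting. Section \ref{sec:robust} contains the whole proof of the robustness theorem. Section \ref{sec:lossless} treats lossless compression, Section \ref{sec:example} gives the example concerning the sign, and Section \ref{sec:con} offers closing remarks.

{\bf Notation:} For a matrix $P$ of full row rank, $P^\dg$ is the pseudo-inverse, so that $PP^\dg=I$. For a vector $v$ we write $|v|_R^2:=v^\T Rv$. For a signal $v$, the norm in $\Lt[0,\infty)$ is $\|v\|$ and the norm in $\Lt[0,T]$ is $\|v\|_T$. A proper rational transfer matrix $G$ is stable if its poles have negative real parts, and $\|G\|_{\Hi}$ is defined only in that case. We write $Gv$ for the zero-state response to $v$. For stable $G$, Parseval's identity and causality give $\|Gv\|_T\le\|G\|_{\Hi}\|v\|_T$ for all $T\le\infty$.

\section{Problem Setup}\label{sec:setup}

\subsection{Brief Review of Learning from a Compressed State}

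Consider the plant and the cost
\begin{gather}
 \Sigma:\ \dot x=Ax+Bu,\quad x(0)=x_0,\label{sys}\\
 J:=\int_0^\infty \left(x^\T Qx+u^\T Ru\right)dt,\label{J}
\end{gather}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. As in \cite{sci}, the following is in force throughout.

\begin{assumption}
The matrix $A$ is Hurwitz.
\end{assumption}

Let $P\in\mathbb R^{\hat n\times n}$ have full row rank, and put
\begin{gather*}
 \Pi:=I-P^\dg P,\qquad \hat A:=PAP^\dg,\\
 \hat B:=PB,\qquad \hat Q:=(P^\dg)^\T QP^\dg.
\end{gather*}
The compression error is measured by a number $\epsilon\ge0$ such that the solution of \eqref{sys}, from the given $x_0$, satisfies
\begin{equation}\label{eps}
 \|\Pi x\|\le\epsilon\quad\text{whenever }\|u\|\le1.
\end{equation}

The preconditioned off-policy iteration \cite[Algorithm 2]{sci} records one trajectory of $\Sigma$ and fixes times $0\le t_0<\dots<t_N$. It takes the rows of $P$ to be leading left singular vectors of $[x(t_0),\dots,x(t_{N-1})]$, although our proofs do not depend on this choice. Let $z:=Px$ and $\hat F_0:=0$. At step $k$ the algorithm solves the linear equations
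\begin{multline}\label{alg}
 \Big[z^\T\hat W_kz\Big]_{t_j}^{t_{j+1}}
 -2\int_{t_j}^{t_{j+1}}(u+\hat F_kz)^\T R\hat F_{k+1}z\,dt\\
 =-\int_{t_j}^{t_{j+1}}z^\T\hat Q_kz\,dt,\qquad 0\le j<N,
\end{multline}
for $\hat W_k$ and $\hat F_{k+1}$, where $\hat Q_k:=\hat Q+\hat F_k^\T R\hat F_k$. Only the symmetric part of $\hat W_k$ enters, so we take $\hat W_k$ symmetric. The gain applied to the plant is $F_k:=\hat F_kP$.

\subsection{The Small-Gain Condition}\label{sec:cond}

Fix any $\hat F\in\mathbb R^{m\times\hat n}$, for instance an iterate $\hat F_k$. Let $F:=\hat FP$ and $\hat A_{\rm F}:=\hat A-\hat B\hat F$. The state, input and cost of the projected closed loop are
\begin{gather}
 \xi(t):=e^{\hat A_{\rm F}t}Px_0,\qquad \hat u:=-\hat F\xi,\label{nominal}\\
 \hat J:=\int_0^\infty\big(\xi^\T\hat Q\xi+\hat u^\T R\hat u\big)dt.\notag
\end{gather}
The hypothesis of \cite[Theorem 3]{sci} is that $\hat\Sigma_{\rm cl}\Xi$ is stable and
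\begin{equation}\label{sg}
 \epsilon\,\|\hat\Sigma_{\rm cl}\Xi\|_{\Hi}<1,
\end{equation}
where
\begin{align}
 \hat\Sigma_{\rm cl}(s)&:=\hat F(sI-\hat A_{\rm F})^{-1}\hat B\hat F-\hat F,\label{Scl}\\
 \Xi(s)&:=(sI-\hat A)^{-1}PA.\notag
\end{align}
These are the transfer matrices given by the state equations (46) and (38) of \cite{sci}, on which the original proof rests. The displayed formulas (43) and (44) of \cite{sci} differ from them by two misprints. There, $\Xi$ has an extra left factor $P^\dg$, which leaves the product in \eqref{sg} undefined when $\hat n<n$. Also, the first term of $\hat\Sigma_{\rm cl}$ has the opposite sign. Section \ref{sec:example} shows that the theorem would be false with that sign.

\section{Robustness Analysis}\label{sec:robust}

For a stable plant, closed-loop stability can be tested on the input alone. We apply this standard fact to both $(A,B)$ and $(\hat A,\hat B)$.

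\begin{lemma}\label{lem}
Let $A$ be Hurwitz. If $Fx\in\Lt$ for every solution of $\dot x=(A-BF)x$, then $A-BF$ is Hurwitz.
\end{lemma}

\begin{IEEEproof}
Each solution is a response of the stable system $\dot x=Ax+Bu$ to the input $u=-Fx\in\Lt$, so it lies in $\Lt$. This excludes eigenvalues with nonnegative real part.
\end{IEEEproof}

To state the constant in the theorem, define
\begin{gather*}
 G:=\Pi(sI-A)^{-1}B,\qquad K:=(sI-\hat A_{\rm F})^{-1}PA,\\
 H:=\hat FK,\quad
 C:=\begin{bmatrix}Q^{1/2}\\-R^{1/2}F\end{bmatrix},\quad
 M:=C(\Pi+P^\dg K).
\end{gather*}

\begin{theorem}\label{main}
Let $A$ and $\hat A$ be Hurwitz, and let $\epsilon$ satisfy \eqref{eps}. Suppose that $\hat\Sigma_{\rm cl}\Xi$ is stable and that \eqref{sg} holds. Then:
\begin{enumerate}
\item[i)] $\hat A_{\rm F}$ and $A-BF$ are Hurwitz.
\item[ii)] The cost $J$ of the control $u=-Fx$ satisfies
\begin{equation}\label{bound}
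 \big|J^{1/2}-\hat J^{1/2}\big|\le\gamma\epsilon
\end{equation}
with the finite constant
\[
 \gamma:=\|M(I+GH)^{-1}\|_{\Hi}\max\{1,\|\hat u\|\}.
\]
In particular, $\epsilon=0$ gives $J=\hat J$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{The hypotheses.} By \eqref{Scl}, $\hat\Sigma_{\rm cl}=-\hat F(sI-\hat A_{\rm F})^{-1}(sI-\hat A)$, so $\hat\Sigma_{\rm cl}\Xi=-H$. Hence $\hat F(sI-\hat A_{\rm F})^{-1}=HP^\dg\hat A^{-1}$ is stable, and $\hat A_{\rm F}$ is Hurwitz by Lemma \ref{lem}. In particular, $K$ and $M$ are stable.

With $r_0(t):=\Pi e^{At}x_0$, condition \eqref{eps} says that $\|r_0+Gv\|\le\epsilon$ whenever $\|v\|\le1$. Since $2Gv=(r_0+Gv)-(r_0-Gv)$, we have $\|G\|_{\Hi}\le\epsilon$, and so $q:=\|GH\|_{\Hi}<1$. Moreover, with $c:=\max\{1,\|\hat u\|\}$,
\begin{equation}\label{force}
 \|r_0+G\hat u\|\le\|r_0+G\hat u/c\|+(c-1)\|G\hat u/c\|\le c\epsilon.
\end{equation}

\emph{The residual equation.} Apply $u=-\hat FPx$ to $\Sigma$, and let $r:=\Pi x$. From $x=P^\dg Px+r$ we get
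\[
 \tfrac{d}{dt}Px=\hat A_{\rm F}Px+PAr,\quad\text{that is,}\quad Px=\xi+Kr.
\]
Thus $u=\hat u-Hr$. Substituting this into $r=r_0+Gu$ gives
\begin{equation}\label{loop}
 r=r_0+G\hat u-GHr.
\end{equation}

\emph{Stability.} By \eqref{loop}, $(1-q)\|r\|_T\le\|r_0+G\hat u\|$ for every finite $T$. Hence $r\in\Lt$, and so $u\in\Lt$. This uses only $q<1$ and $r_0,\hat u\in\Lt$, which remain true when $x_0$ is replaced by any other initial state. Lemma \ref{lem} now gives i).

\emph{Cost.} As $q<1$, the matrix $I+GH$ has a stable inverse, given by its Neumann series. From $x=P^\dg(\xi+Kr)+\Pi r$ and \eqref{loop},
\[
 Cx-CP^\dg\xi=Mr=M(I+GH)^{-1}(r_0+G\hat u).
\]
Since $\|Cx\|^2=J$ and $\|CP^\dg\xi\|^2=\hat J$, the triangle inequality and \eqref{force} give ii).
\end{IEEEproof}

We briefly discuss the constant. The Neumann series gives
\[
 \gamma\le\frac{\|M\|_{\Hi}\max\{1,\|\hat u\|\}}{1-\epsilon\|H\|_{\Hi}},
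\]
which displays the role of the margin in \eqref{sg}.

The statement in \cite{sci} asserts only that some $\gamma$ exists, but its proof produces the value $\|\mathcal G\|_{\Hi}(1+2\|\hat u\|)$. In the notation of \cite[(52)--(54)]{sci}, the factor estimated in $\Hi$ is
\[
 \mathcal G=G_{\zeta y}(I-\Delta G_{\zeta w})^{-1}E,\qquad
 E:=\begin{bmatrix}\Xi\\ I\end{bmatrix}.
\]
Computing these blocks from the definitions of the signals $\zeta$, $w$ and $y$ given there, one finds $\Delta G_{\zeta w}E=EG\hat\Sigma_{\rm cl}\Xi=-EGH$ and $G_{\zeta y}E=M$. Hence $\mathcal G=M(I+GH)^{-1}$. Theorem \ref{main} therefore recovers the original estimate, with $1+2\|\hat u\|$ lowered to $\max\{1,\|\hat u\|\}$, and adds a lower bound on $J$.

\section{Lossless Compression}\label{sec:lossless}

For completeness, we also prove \cite[Theorem 2]{sci}. Theorem \ref{main} takes the place of the Kalman decomposition used there. The rest is a known argument, written out so that no convergence theorem has to be quoted. The reduction to Kleinman's iteration is from \cite{jiang}, and the monotonicity argument is that of \cite{kleinman}, in the trajectory form of \cite{saridis}.

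Let $\hat\rho$ and $\hat\sigma$ be the matrices whose $j$-th rows are the integrals of $(z\otimes u)^\T$ and $(z\otimes z)^\T$ over $[t_j,t_{j+1}]$. The rank condition of \cite{sci} is
\begin{equation}\label{rank}
 {\rm rank}\,[\hat\rho\ \ \hat\sigma]=\tfrac12\hat n(\hat n+1)+m\hat n.
\end{equation}
Equivalently, if $S$ is symmetric and $z^\T Sz+u^\T Lz$ has integral zero over every interval $[t_j,t_{j+1}]$, then $S=0$ and $L=0$.

\begin{theorem}\label{lossless}
Let $A$ be Hurwitz. Suppose that \eqref{rank} holds, and that the solution of \eqref{sys} from $x_0$ satisfies $\Pi x\equiv0$ for every input. Then \eqref{alg} has a unique solution at each step, and:
\begin{enumerate}
\item[i)] $A-BF_k$ is Hurwitz for every $k$.
\item[ii)] $F_k$ converges to a gain $F_\infty$, and $u=-F_\infty x$ minimizes $J$ from the initial state $x_0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For every input we have $x=P^\dg z$, so $x^\T Qx=z^\T\hat Qz$ and
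\begin{equation}\label{red}
 \dot z=\hat Az+\hat Bu.
\end{equation}
By \eqref{rank}, the recorded values of $z$ span $\mathbb R^{\hat n}$. If the input is switched off at any one of them, then $x$ decays, and hence so does $z$. Thus $\hat A$ is Hurwitz.

Suppose that $\hat A_k:=\hat A-\hat B\hat F_k$ is Hurwitz, as it is for $k=0$. By \eqref{red}, equations \eqref{alg} say that $z^\T Yz+2(u+\hat F_kz)^\T Dz$ has integral zero over every interval, where
\[
 Y:=\hat A_k^\T\hat W_k+\hat W_k\hat A_k+\hat Q_k,\quad
 D:=\hat B^\T\hat W_k-R\hat F_{k+1}.
\]
By \eqref{rank}, this is equivalent to $D=0$ and $Y=0$. The solution therefore exists and is unique: $\hat W_k\succeq0$ is the cost matrix of the gain $\hat F_k$ for \eqref{red}, and $\hat F_{k+1}=R^{-1}\hat B^\T\hat W_k$. Completing squares along any solution of \eqref{red}, we obtain
\begin{multline}\label{square}
 \tfrac{d}{dt}\big(z^\T\hat W_kz\big)+z^\T\hat Qz+|u|_R^2\\
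 =|u+\hat F_{k+1}z|_R^2-|(\hat F_{k+1}-\hat F_k)z|_R^2.
\end{multline}
Integrating with $u=-\hat F_{k+1}z$ shows that this control costs at most $z(0)^\T\hat W_kz(0)$, for every $z(0)$. In particular $u\in\Lt$. Hence $\hat A_{k+1}$ is Hurwitz by Lemma \ref{lem}, and $\hat W_{k+1}\preceq\hat W_k$. By induction all $\hat A_k$ are Hurwitz, and Theorem \ref{main} with $\epsilon=0$ gives i).

By monotonicity, $\hat W_k\to\hat W_\infty\succeq0$, and so $\hat F_k\to\hat F_\infty$. In the limit, the right side of \eqref{square} is $|u+\hat F_\infty z|_R^2$. The control $u=-\hat F_\infty z$ thus costs at most $z(0)^\T\hat W_\infty z(0)$. Any input of finite cost lies in $\Lt$, so that $z(t)\to0$, and the same identity shows that it costs at least this much. This proves ii).
\end{IEEEproof}

\section{Numerical Example}\label{sec:example}

We show that the sign in \eqref{Scl} cannot be replaced by the one printed in \cite[(43)]{sci}, even for a gain produced by the algorithm. Let
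\[
 A=\begin{bmatrix}-2&5\\0&-1\end{bmatrix},\quad
 B=\begin{bmatrix}1\\0.5\end{bmatrix},\quad
 x_0=\begin{bmatrix}-0.6\\0\end{bmatrix},
\]
with $Q=8I$ and $R=113$. The input $u=8\cos4t+2\sin4t$ produces the trajectory
\[
 x_1=2.3\sin4t-0.6\cos4t,\qquad x_2=\sin4t.
\]
Take $\hat n=1$ and $(t_0,t_1,t_2)=(0,\pi/2,5\pi/8)$. Since $x(t_0)=x(t_1)=x_0$, the singular value decomposition gives $P=[1\ \ 0]$. For every input, $\dot x_2=-x_2+u/2$ and $x_2(0)=0$, so \eqref{eps} holds with $\epsilon=1/2$.

The interval $[t_0,t_1]$ is one period, over which $uz$ and $z^2$ have means $-0.1$ and $2.825$. For $k=0$, the first equation of \eqref{alg} is therefore $22.6\,\hat F_1=-22.6$. The second determines $\hat W_0$, because $z(t_2)^2\ne z(t_1)^2$. Thus $\hat F_1=-1$, $\hat A=-2$ and $\hat A_{\rm F}=-1$.

With the printed sign, $\hat\Sigma_{\rm cl}\Xi$ would be
\[
 \frac{s}{(s+1)(s+2)}\,[-2\ \ 5],
\]
whose $\Hi$-norm is $\sqrt{29}/3<1/\epsilon$. Nevertheless,
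\[
 A-BF_1=\begin{bmatrix}-1&5\\0.5&-1\end{bmatrix}
\]
has negative determinant and is not Hurwitz. With the sign in \eqref{Scl}, the norm is $\sqrt{29}>1/\epsilon$, and \eqref{sg} correctly excludes this gain.

\section{Conclusion}\label{sec:con}

For a stable plant with a stable projected model, the stability and cost guarantees of \cite[Theorem 3]{sci} follow from the residual equation \eqref{loop} under the small-gain condition \eqref{sg}. The argument does not depend on how the gain was learned. Like the original, it compares the costs of one gain on two models. It does not assert that the iteration converges, or that its iterates satisfy \eqref{sg}, when $\epsilon>0$. Answering those questions would require a perturbation analysis of the data equations \eqref{alg}.

\end{document}
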